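# Mixed-integer convex formulations of the prime numbers

Claude

*Autonomous unpublished manuscript*

Lubin, Zadik and Vielma (2017) proved that the set of all primes has no mixed-integer convex programming (MICP) formulation. We ask how many integer variables are needed for the primes up to $N$, allowing arbitrary convex constraints and any number of continuous variables. For exact formulations the answer is $\Theta(\log N)$: for large $N$ it lies between $0.504\log_2N$ and $\log_2N$. We then consider formulations of sets of integers containing these primes, and measure them by their number of feasible integer assignments. With $d$ integer variables the least such number has order $N/\log(d+1)$, as for the sieve of Eratosthenes, whenever $1\le d\le c\log N/\log\log N$ for a small constant $c>0$. It drops to $(1+o(1))N/\log N$ once $d\ge21\log N/\log\log N$. The drop comes from a construction that describes any subset of $\{1,\dots,N\}$, up to $o(N)$ extra points, with $O(\log N/\log\log N)$ integer variables. Finally, we show that $o(\log N)$ integer variables suffice for the primes if and only if $N^{1-o(1)}$ extra points are tolerated.

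*Key words:* Mixed integer representability; Number of integer variables; Sieve methods; Prime numbers

---

**1. Introduction** A set is MICP representable if it is a projection of the mixed-integer points of a closed convex set. Lubin, Zadik and Vielma [10, 11, 12] developed the theory of such sets and showed that the set of primes is not among them. Their tool is the *midpoint lemma*, which [12] refines into a lower bound on the number of integer variables. Recently Xu, Wei and Yu [18] settled the qualitative theory for compact sets, which are representable exactly when they are finite unions of compact convex sets.

These results leave open how expensive the primes are. Those up to $N$ can be listed with about $\log_2N$ binary variables, but general integer variables might do far better. One such variable describes an arithmetic progression of any length, and $d$ of them carry out about $d$ steps of the sieve of Eratosthenes. We therefore ask two questions. How many integer variables does an exact formulation need? With fewer variables, can any formulation beat Eratosthenes?

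To our knowledge neither question has been studied. The lower bounds on integer variables in [4, 8] concern formulations with few linear inequalities, whereas here the constraints are unrestricted. Our contributions are the following.

1. **Exact formulations:** The primes up to $N$ need $\Theta(\log N)$ integer variables (Theorem 1), and so does any set of at least $N^\delta$ of them, for fixed $\delta>0$ (Corollary 1). Midpoints combined with the large sieve give the lower bound $(\frac12-o(1))\log_2N$. We pass this square-root barrier by combining congruences modulo 2 and modulo 3 in one convex combination. We do not determine the optimal constant.
2. **Almost exact formulations of arbitrary sets:** Every subset of $\{1,\dots,N\}$ can be formulated with $O(\log N/\log\log N)$ integer variables after adding $o(N)$ points (Theorem 3).
3. **Optimality of the sieve of Eratosthenes:** Measured by the number of feasible integer assignments, this sieve is optimal within a constant factor until the number of integer variables has order $\log N/\log\log N$. At that order the optimum falls from about $N/\log\log N$ to $(1+o(1))N/\log N$ (Theorem 4). When distinct points are counted instead, we determine when $o(\log N)$ variables suffice (Corollary 2).

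Section 2 gives definitions, examples and classical tools. Section 3 states the results, Section 4 proves them, and Section 5 proves two auxiliary lemmas. We write $[\![N]\!]=\{1,\dots,N\}$, let $P_N$ be the set of primes in $[\![N]\!]$, and put $\pi(N)=|P_N|$. The letter $p$ denotes a prime, $\log$ is the natural logarithm, $e(t)=e^{2\pi it}$, and $\varphi,\mu$ are the Euler and Möbius functions. The notation $f\ll g$ means $f=O(g)$. We use the prime number theorem and the estimates of Chebyshev and Mertens without comment.

**2. Formulations of Sets of Integers** We use the terminology of [12], specialized to the real line.

**Definition 1.** A closed convex set $M\subseteq\mathbb R^{1+s+d}$ induces a *formulation* of $S\subseteq\mathbb R$ with $d$ integer variables if
$$S=\{x:\ (x,\boldsymbol y,\boldsymbol z)\in M\text{ for some }\boldsymbol y\in\mathbb R^s,\ \boldsymbol z\in\mathbb Z^d\}.$$
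Its *index set* is $\operatorname{proj}_z(M)\cap\mathbb Z^d$. The *MICP dimension* $\operatorname{mdim}(S)$ is the least $d$ for which $S$ has a formulation. □

**2.1. Labels and midpoints** Given a formulation, fix for each $x\in S$ a *label* $\ell(x)\in\mathbb Z^d$ with $(x,\ell(x))\in\operatorname{proj}_{x,z}(M)$. Convexity of $M$ gives the following.

**Lemma 1.** *If $x_1,\dots,x_k\in S$ and a convex combination $\sum_i\theta_i\ell(x_i)$ is integral, then $\sum_i\theta_ix_i\in S$.*

In particular, two points whose labels agree modulo 2 have their midpoint in $S$. So if $S$ contains $w$ points with no pairwise midpoint in $S$, then $\operatorname{mdim}(S)\ge\log_2w$. This is the midpoint lemma [12, Lemma 2].

**Example 1 (Midpoints).** Take the first $j\ge2$ odd primes. For each of the $2^j$ sign patterns, choose a prime congruent to the prescribed $\pm1$ modulo each of them. Any two chosen primes have a composite midpoint, and by Linnik's theorem all can be taken below $e^{O(j\log j)}$. Hence $\operatorname{mdim}(P_N)\gg\log N/\log\log N$. □

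**2.2. Covers** To compare inexact formulations we count their integer solutions.

**Definition 2.** A *cover* of $T\subseteq\mathbb Z$ is a formulation of a set $S$ with $T\subseteq S\subseteq\mathbb Z$. Its *size* is the cardinality of its index set. We let $I(N,d)$ be the least size of a cover of $P_N$ with at most $d$ integer variables. □

The values of $x$ feasible for a given index form a convex subset of $\mathbb Z$, hence a single point. The size is thus at least $|S|$, with equality when every point has a unique label.

**Example 2 (Eratosthenes).** Let $p_1,\dots,p_j$ be the first $j$ primes, and suppose their product is at most $N$. The system
$$1\le x\le N,\qquad x=z_0,\qquad 1\le x-p_iz_i\le p_i-1\quad(i\in[\![j]\!])$$
has at most $2N\prod_i(1-1/p_i)$ integer solutions. One further binary variable adjoins $[\![p_j]\!]$ and gives a cover of $P_N$. Since also $I(N,1)\le N$, for large $N$ we have
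$$I(N,d)\ll N/\log(d+1)\qquad\text{for }1\le d\le\tfrac12\log N/\log\log N.\quad\square$$

**2.3. Classical tools** For a finite nonempty $X\subseteq\mathbb Z$, let $\nu_p(X)$ be the number of classes it occupies modulo $p$. Let $\kappa_p(X)$ be the proportion of pairs in $X\times X$ that are congruent modulo $p$. The next lemma is Gallagher's larger sieve [6].

**Lemma 2.** *If $X$ has diameter at most $L$, where $L\ge1$, then for every finite set $\mathcal Q$ of primes*
$$\sum_{p\in\mathcal Q}\frac{\log p}{\nu_p(X)}\le\sum_{p\in\mathcal Q}\kappa_p(X)\log p\le\log L+\frac1{|X|}\sum_{p\in\mathcal Q}\log p.$$

*Proof* The first inequality is Cauchy–Schwarz. For the second, the primes dividing a nonzero difference have product at most $L$. □

We also use the following published results.

- **Large sieve** [13]. If $(a_x)$ is supported on $L$ consecutive integers, then
$$\sum_\xi\Big|\sum_xa_xe(\xi x)\Big|^2\le(L+Q^2)\sum_x|a_x|^2,\tag1$$
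where $\xi$ runs over the elements of $\mathbb Q/\mathbb Z$ with denominator at most $Q$. A subset $X$ of $L$ consecutive integers that avoids $\omega(p)<p$ classes modulo each $p$ satisfies
$$|X|\sum_{q\le Q}\mu^2(q)\prod_{p\mid q}\frac{\omega(p)}{p-\omega(p)}\le L+Q^2.\tag2$$
- **Sieve estimates** [13, 14]. For $q\le\sqrt N$, each class modulo $q$ contains $O(N/(\varphi(q)\log N))$ elements of $P_N$ (Brun–Titchmarsh). The equation $p_1+p_2=p_3+p_4$ has $O(N^3/\log^4N)$ solutions in $P_N$ (Schnirelmann). For every positive integer $r$,
$$\sum_{q\le Q,\ (q,r)=1}\frac{\mu^2(q)}{\varphi(q)}\ge\frac{\varphi(r)}r\log Q.\tag3$$
- **Addition modulo $p$** [15]. For nonempty $R\subseteq\mathbb Z/p\mathbb Z$, the $m$-fold sumset of $R$ has at least $\min(p,m(|R|-1)+1)$ elements (Cauchy–Davenport). If $r(x)$ counts the pairs in $R\times R$ with sum $x$, then for integers $1\le t\le|R|$ (Pollard)
$$\sum_x\min(t,r(x))\ge t\min(p,2|R|-t).\tag4$$
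- **Flatness** [9]. The *lattice width* of a convex body $K\subseteq\mathbb R^k$ is the least length of the interval $\{c^Tx:x\in K\}$ over nonzero $c\in\mathbb Z^k$. If $K\cap\mathbb Z^k=\emptyset$, this width is $O(k^2)$.

**3. Main Results** The lower bounds below hold for all closed convex sets $M$, with no rationality assumption. The upper bounds use rational polytopes, possibly with very many facets.

**3.1. Exact formulations** Listing the primes in binary is optimal within a factor smaller than two.

**Theorem 1.** *For all sufficiently large $N$, $\ 0.504\log_2N<\operatorname{mdim}(P_N)\le\lceil\log_2\pi(N)\rceil$.*

A subset of $P_N$ all of whose midpoints are prime has at most $N^{1/2+o(1)}$ elements by the large sieve, which gives the constant $1/2$. Improving that exponent is tied to the inverse large sieve problem [7], and we know of no such improvement. Our proof avoids this problem by using convex combinations other than midpoints.

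Omitting primes does not change the order of magnitude unless very few remain.

**Theorem 2.** *There is an absolute constant $C$ such that, for integers $1\le d\le\log N$, every $S\subseteq P_N$ with $\operatorname{mdim}(S)\le d$ has $|S|\le(C\log N/d)^{d+1}$.*

**Corollary 1.** *For fixed $\delta>0$, every subset of $P_N$ with at least $N^\delta$ elements has MICP dimension $\Theta(\log N)$. A formulation of $P_N$ with $o(\log N)$ non-binary integer variables has at least $(1-o(1))\log_2N$ binary variables.*

*Proof* For $d=o(\log N)$ the bound of Theorem 2 is $N^{o(1)}$. This and binary labeling give the first claim. For the second, apply the bound after fixing the binary variables. □

**3.2. Almost exact formulations of arbitrary sets** A formulation of a set of integers with only $d$ binary variables describes at most $2^d$ points. General integer variables do better, even for sets with no structure.

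**Theorem 3.** *Let $N,b\ge2$ be integers, $k=\lceil\log_bN\rceil$ and $t=\lfloor\log_2N\rfloor+1$, and suppose $k\ge2b^4$. Every nonempty $T\subseteq[\![N]\!]$ has a cover, induced by a rational polytope, with at most $4k+\log_2t+4$ integer variables and size at most $|T|+2tbNe^{-k/(2b^4)}$.*

For large $N$, the choice $b=\lfloor(\log N)^{1/5}\rfloor$ gives $(20+o(1))\log N/\log\log N$ integer variables and size at most $|T|+N\exp(-(\log N)^{1/6})$.

**3.3. The smallest covers of the primes** For the primes, the number of variables just obtained has the optimal order. Below that order nothing improves substantially on Example 2.

**Theorem 4.** *There are absolute constants $c,C>0$ such that for all sufficiently large $N$:*

*(a) If $1\le d\le c\log N/\log\log N$, then $cN/\log(d+1)\le I(N,d)\le CN/\log(d+1)$.*

*(b) If $d\ge21\log N/\log\log N$, then $\pi(N)\le I(N,d)\le\pi(N)+N\exp(-(\log N)^{1/6})$.*

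**3.4. Counting points instead of assignments** In Theorem 4(a) a point is counted once for each of its feasible integer assignments. We do not know whether the same lower bound holds for the number of distinct points. For these we have the following.

**Theorem 5.** *For every $\varepsilon>0$ there is $C$ such that, for all sufficiently large $N$, every finite $S\supseteq P_N$ satisfies*
$$2^{\operatorname{mdim}(S)}\ge\frac N{N^{1/2+\varepsilon}+|S\setminus P_N|(\log N)^C}.$$

**Corollary 2.** *Let $E(N)\ge1$. There are sets $S_N\supseteq P_N$ with $|S_N\setminus P_N|\le E(N)$ and $\operatorname{mdim}(S_N)=o(\log N)$ if and only if $E(N)\ge N^{1-o(1)}$.*

*Proof* Necessity follows from Theorem 5. Conversely, for each fixed $b$ and large $N$, Theorem 3 uses $(4+o(1))\log N/\log b$ variables and adds at most $N^{1-\delta_b}\le E(N)$ points, for some $\delta_b>0$. Let $b$ tend to infinity slowly enough. □

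Corollary 1 suggests that the upper bound in Theorem 1 is the truth.

**Conjecture 1.** $\operatorname{mdim}(P_N)=(1+o(1))\log_2N$.

**4. Proofs of main results**

**4.1. Exact formulations** We need two lemmas, proved in Section 5. The first is a version of Elsholtz's combination of the large and larger sieves [5].

**Lemma 3.** *For every $\varepsilon>0$ there is $C$ such that the following holds for large $N$. If $X,Y\subseteq[\![4N]\!]$, $|Y|\ge(\log N)^C$, and no element of $X+Y$ has a prime factor in $[5,\sqrt N]$, then $|X|\le N^{1/2+\varepsilon}$.*

**Lemma 4.** *Let $R\subseteq\mathbb Z/p\mathbb Z$ with $0<|R|<p/2$, and let $g(x)=p-2|R|+r(x)$, with $r$ as in (4). If $\xi$ is a random element of $\mathbb Z/p\mathbb Z$ and $\kappa=\sum_x\Pr[\xi=x]^2$, then $\mathbb E\,g(\xi)\ge2/(9\kappa)$.*

*Proof of Theorem 1* For the upper bound, give the primes distinct binary labels and take the convex hull of the points $(x,\ell(x))$.

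For the lower bound, suppose that for arbitrarily large $N$ there is a formulation of $P_N$ with $2^d\le N^{0.504}$. We show that many parity classes have translates with large overlaps, and then that this is impossible.

*Step 1: overlapping translates.* Let $P$ be the set of primes in $(N/2,N]$. For $y\in P$ let $A(y)=\{x\in P:\ell(x)\equiv\ell(y)\bmod2\}$. Put
$$a=\big\lceil|P|/(2N^{0.504})\big\rceil=N^{0.496-o(1)}.$$
At least half of the $y\in P$ have $|A(y)|\ge a$. Among them choose a set $B$ whose labels are congruent modulo 3, with
$$|B|\ge|P|/(2\cdot3^d)\ge N^{0.2011}.$$
Here we used $0.504\log_23<0.79883$.

For $y\in B$ let $F_y$ consist of exactly $a$ numbers $y+3x$ with $x\in A(y)$, and let $F=\bigcup_{y\in B}F_y$. Then
$$(w+2y')/6\in P\quad\text{for all }w\in F,\ y'\in B,\tag5$$
$$(w+w'-2y)/6\in P\quad\text{for all }y\in B,\ w,w'\in F_y.\tag6$$
Indeed, for $w=y+3x$ the number in (5) is the convex combination $x/2+y/6+y'/3$. The same combination of labels equals
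$$\frac{\ell(x)+\ell(y)}2+\frac{\ell(y')-\ell(y)}3\in\mathbb Z^d,$$
so Lemma 1 applies. The number in (6) is a midpoint of two elements of $A(y)$.

By (5) and Lemma 3, $|F|\le N^{1/2+o(1)}$. Cauchy–Schwarz gives $\sum_{y,y'\in B}|F_y\cap F_{y'}|\ge|B|^2a^2/|F|$. So for some $y_0\in B$ the sets $G_y=F_y\cap F_{y_0}$ have average size at least $a^2/|F|$. Each has size at most $a$. Hence $B'=\{y\in B:|G_y|\ge a^2/(2|F|)\}$ has at least $|B|a/(2|F|)$ elements. With $\alpha=0.4917$ and $\beta=0.197$, for large $N$ we get
$$|B'|\ge N^\beta,\qquad|G_y|\ge N^\alpha\quad(y\in B').$$

*Step 2: the overlaps occupy almost half of the classes.* Let $5\le p\le\sqrt N$. By (6), the residues of $F_y$ are disjoint from those of $2y-F_y$, so $\nu_p(F_y)<p/2$. For $y\in B'$ put $\delta_p(y)=p-2\nu_p(G_y)>0$. Then $1/\nu_p(G_y)\ge2/p+2\delta_p(y)/p^2$. Lemma 2, applied to $G_y$ and the primes in $[5,N^\alpha]$, gives
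$$\sum_{5\le p\le N^\alpha}\frac{\delta_p(y)\log p}{p^2}\le\Big(\frac12-\alpha\Big)\log N+O(1).\tag7$$

*Step 3: the contradiction.* Let $R$ be the set of residues of $F_{y_0}$ modulo $p$. By (6), every pair in $R\times R$ with sum $2y$ has an entry that is not a residue of $G_y$. Thus $r(2y)\le2(|R|-\nu_p(G_y))$, that is, $g(2y)\le\delta_p(y)$. By Lemma 4, the average of $\delta_p(y)$ over $B'$ is at least $2/(9\kappa_p(B'))$.

Average (7) over $B'$ and keep only the primes in $[5,N^\beta]$. With all sums over these primes, Cauchy–Schwarz and Lemma 2 yield
$$\Big(\frac12-\alpha\Big)\log N+O(1)\ge\frac29\sum\frac{\log p}{p^2\kappa_p(B')}\ge\frac29\cdot\frac{\big(\sum p^{-1}\log p\big)^2}{\sum\kappa_p(B')\log p}\ge\Big(\frac{2\beta^2}9-o(1)\Big)\log N.$$
This is false for large $N$, because $1/2-\alpha=0.0083$ and $2\beta^2/9>0.0086$. □

The next proof combines the larger sieve with Cauchy–Davenport, as is done for sumsets in the primes (see [17]).

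*Proof of Theorem 2* Let $m\ge2$ be an integer and $t=C_0mN^{2/m}$, where $C_0$ is a large constant. Partition the elements of $S$ greater than $t$ by their labels modulo $m$, and let $A$ be a nonempty part.

By Lemma 1, any sum of $m$ elements of $A$ is $m$ times a prime greater than $t$. For $m<p\le t$ such a sum is nonzero modulo $p$, so Cauchy–Davenport gives $\nu_p(A)\le2p/m$. If $|A|\ge t$, Lemma 2 implies
$$\frac m2\big(\log(t/m)-O(1)\big)\le\log N+O(1),$$
which is false for large $C_0$. Therefore $|S|\le(m^d+1)t\le2C_0m^{d+1}N^{2/m}$. Take $m=\lceil2\log N/d\rceil$. □

**4.2. Almost exact formulations of arbitrary sets** The construction adapts the digit spheres of Behrend [3] and the use of concentration of measure by Alon, Moitra and Sudakov [1]. We arrange that every unwanted integer solution has an unusually short digit vector.

*Proof of Theorem 3* Let $U=\{0,\dots,b-1\}^k$ and $\operatorname{val}(u)=\sum_iu_ib^{i-1}$. Let $\sigma$ be the mean of $\|u\|_2^2$ over $U$. Call $u$ *long* if $\|u\|_2^2>\sigma+k/2$ and *short* if $\|u\|_2^2<\sigma-k/2$. By Hoeffding's inequality, each kind makes up a fraction at most $\rho=e^{-k/(2b^4)}<1/2$ of $U$.

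Choose $t$ independent uniform shifts in $\{0,\dots,b^k-1\}$. For a given $x\in[\![N]\!]$, all its shifts modulo $b^k$ have long digit vectors with probability less than $2^{-t}<1/N$. So some choice of shifts avoids this for every $x$. Allowing for wraparound, there is a set $O$ of at most $2t$ integers such that each $x\in T$ can be written as
$$x=\operatorname{val}(u(x))-o(x),\qquad o(x)\in O,\quad u(x)\in U\text{ not long}.$$

Next take a prime $p$ with $8^k<p<2\cdot8^k$. An integer vector $w$ with $\|w\|_2^2\le k$ has $\|w\|_1\le k$, so there are at most $2^k\binom{2k}k\le8^k$ of them. The nonzero ones are nonzero modulo $p$. A random choice therefore gives $a\in\mathbb Z^k$ such that
$$w\in\mathbb Z^k\setminus\{0\},\quad a^Tw\equiv0\bmod p\quad\Longrightarrow\quad\|w\|_2^2>k.\tag8$$

Let $r(x)$ be the remainder of $a^Tu(x)$ modulo $p$. Encode the at most $2tp$ possible pairs $(o,r)$ by distinct binary vectors $\gamma(o,r)$ of a common length at most $3k+\log_2t+3$. Define
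$$\ell(x)=\Big(u(x),\ \frac{a^Tu(x)-r(x)}p,\ \gamma(o(x),r(x))\Big),\qquad M=\operatorname{conv}\{(x,\ell(x)):x\in T\}.$$

Let $(x,u,v,\gamma)=\sum_i\theta_i(x_i,\ell(x_i))$ be a convex combination with positive weights and with $(u,v,\gamma)$ integral. Since $\gamma$ is a vertex of the unit cube, all $x_i$ share one pair $(o,r)$. Hence $u\in U$, $x=\operatorname{val}(u)-o\in\mathbb Z$ and $a^Tu=r+pv$. In particular $M$ induces a cover of $T$.

If $u=u(x_i)$ for some $i$, then $(u,v,\gamma)=\ell(x_i)$. Otherwise (8) applies to every $u(x_i)-u$, and
$$\|u\|_2^2=\sum_i\theta_i\|u(x_i)\|_2^2-\sum_i\theta_i\|u(x_i)-u\|_2^2<\sigma-k/2,$$
so $u$ is short. The pair $(u,o)$ determines $r$, $v$ and $\gamma$. There are thus at most $2t\rho b^k\le2t\rho bN$ indices other than the labels. □

**4.3. The smallest covers of the primes** We first show that sums drawn from a dense set of primes cannot concentrate on the primes. The proof uses the enveloping sieve of Ramaré and Ruzsa [16], who studied sumsets of dense sets of primes. Its two maximal choices are the standard passage to a spread subfamily (e.g. [2]).

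**Lemma 5.** *There is a constant $D_0$ such that the following holds whenever $D_0\le D\le N^{1/2000}$. Let $Y\subseteq\mathbb Z$ satisfy $|Y|\ge N/(D\log N)$ and $x_0+mY\subseteq P_N$ for some integers $x_0$ and $m\ge1$. Then there is a nonempty $Y'\subseteq Y$ such that, for all integers $u$ and $h\ge(\log D)^4$, independent uniform elements $Y_1,\dots,Y_h$ of $Y'$ satisfy*
$$\Pr\big[u-Y_1-\dots-Y_h\text{ is a prime greater than }\sqrt N\big]\ll\frac{\log\log D}{\log N},$$
*with an absolute implied constant.*

*Proof* *Step 1: choice of $Y'$.* Among all residue classes $a+q\mathbb Z$ with $1\le q\le N^{1/4}$, choose one maximizing $q^{0.9}|Y\cap(a+q\mathbb Z)|$. Let $q_0$ be its modulus and $Y'$ its intersection with $Y$. By Brun–Titchmarsh,
$$\frac N{D\log N}\le q_0^{0.9}|Y'|\ll\frac{q_0^{0.9}N}{\varphi(q_0)\log N}.$$
As $\varphi(q)\gg q^{0.95}$, this gives $q_0\le D^{21}$ and $|Y'|\ge N/(D^{20}\log N)$.

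Put $\tau(\xi)=\mathbb E\,e(\xi Y_1)$, and write $\operatorname{den}\xi$ for the reduced denominator of $\xi\in\mathbb Q/\mathbb Z$. If $q\le N^{1/8}$ is coprime to $q_0$, maximality shows that each class modulo $q$ contains at most $q^{-0.9}|Y'|$ elements of $Y'$. By Parseval's identity,
$$\sum_{a\bmod q}|\tau(a/q)|^2\le q^{0.1}.\tag9$$
Applying (1) and Schnirelmann's bound to the distribution of $Y_1+Y_2$ gives
$$\sum_{\operatorname{den}\xi\le\sqrt N}|\tau(\xi)|^4\le\Delta:=D^{81}.\tag{10}$$

*Step 2: the sieve.* Let $\lambda=\lceil7\log(16\Delta)\rceil$, $v=(2\lambda)^{10}$ and $Q=N^{1/16}$. Call a positive integer *admissible* if it is squarefree, coprime to $q_0$, and has no prime factor at most $v$. Call a fraction admissible if its denominator is. Define
$$\Lambda(x)=\sum_{\substack{q\le Q\\ \text{admissible}}}\frac{\mu(q)}{\varphi(q)}\sum_{\operatorname{den}\xi=q}e(\xi x),\qquad G=\sum_{\substack{q\le Q\\ \text{admissible}}}\frac1{\varphi(q)}.$$
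Since $q_0$ has at most $v$ prime factors, (3) gives $G\gg\log N/\log v\gg\log N/\log\log D$.

If $x$ is a prime greater than $\sqrt N$, each inner sum equals $\mu(q)$, so $\Lambda(x)=G$. The probability in the lemma is therefore at most
$$G^{-2}\,\mathbb E\,|\Lambda(u-Y_1-\dots-Y_h)|^2\le G^{-2}\sum_{\xi,\xi'}\frac{|\tau(\xi-\xi')|^h}{\varphi(\operatorname{den}\xi)\,\varphi(\operatorname{den}\xi')},$$
where $\xi,\xi'$ are admissible with denominators at most $Q$.

Fix $\zeta=\xi-\xi'$, with denominator $r$, and split $\xi,\xi'$ into their components at each prime. Their components at primes not dividing $r$ agree, and these contribute total weight at most $\sum_q\varphi(q)/\varphi(q)^2=G$. Each $p\mid r$ contributes a factor at most
$$\frac2{p-1}+\frac{p-2}{(p-1)^2}\le p^{-0.9}.$$
So it suffices to prove that
$$\sum_\zeta(\operatorname{den}\zeta)^{-0.9}|\tau(\zeta)|^h\ll1,\tag{11}$$
where $\zeta$ runs over admissible fractions with denominator at most $Q^2$.

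Call such a $\zeta$ *large* if $|\tau(\zeta)|\ge1-1/(2\lambda^2)$. By (10), the other fractions contribute at most $\Delta\exp(-(h-4)/(2\lambda^2))\le1$. By (9), at most $4q^{0.1}$ large fractions have denominator $q$. Summing over dyadic ranges, (11) follows once we show:

> For every $R\ge v$, the set $\mathcal D$ of denominators at most $R$ of large fractions has $|\mathcal D|\le R^{1/2}$.

*Step 3: counting denominators.* If $\zeta$ is large, the random variable $e(\zeta Y_1)$ is within $L^2$-distance $1/\lambda$ of a constant of modulus one. By the triangle inequality, a sum $\zeta'$ of $j\le\lambda$ large fractions has $|\tau(\zeta')|\ge1-j^2/(2\lambda^2)\ge1/2$. Hence, by (10),
$$\text{at most }16\Delta\text{ distinct such sums have denominator at most }\sqrt N.\tag{12}$$

Suppose $|\mathcal D|>R^{1/2}$. Then (12) gives $R<(16\Delta)^2$. Let $j$ be the least integer with $R^j>(16\Delta)^5$. Then $R^j\le(16\Delta)^7\le\sqrt N$ and $j\le j\log R\le\lambda$.

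Choose $q_1$ maximizing $q_1^{0.1}|\{q\in\mathcal D:q_1\mid q\}|$, and let $\mathcal D'=\{q/q_1:q\in\mathcal D,\ q_1\mid q\}$. Then $|\mathcal D'|\ge R^{0.4}$, and the members of $\mathcal D'$ are coprime to $q_1$. By maximality, any prime divides at most a fraction $v^{-0.1}=1/(2\lambda)$ of them.

Any $j$ members have at most $j\log R\le\lambda$ prime factors in total. Choosing members one at a time, we obtain at least $(|\mathcal D'|/2)^j$ pairwise coprime ordered $j$-tuples. The product of a tuple has at most $j\log R/\log v$ prime factors, so it arises from at most $j^{j\log R/\log v}\le R^{0.1j}$ tuples. The number of distinct products is therefore at least
$$(R^{0.3}/2)^j\ge R^{j/5}>16\Delta.$$

For each product, choose a tuple giving it. For each entry $q$ of the tuple, choose a large fraction with denominator $q_1q$, and add these $j$ fractions. The denominator of the sum is at most $R^j$, and its part coprime to $q_1$ is the given product. The sums are thus distinct, contradicting (12). □

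To apply the lemma we cut a formulation into few pieces of large lattice width. Slicing along flat directions is also used in [4, 8, 18].

*Proof of Theorem 4* Part (b) follows from Theorem 3, and the upper bound in (a) is Example 2.

For the lower bound, take a cover of $P_N$ of finite size with at most $d$ integer variables. Let $L$ be the set of integer points $(x,\boldsymbol z)$ of $\operatorname{proj}_{x,z}(M)$. Then $|L|$ is the size of the cover. Appending zero coordinates, regard $L$ as a subset of $\mathbb Z^n$, where $n=\max(d+1,n_0)$ and $n_0$ is a large constant. We have $\operatorname{conv}(L)\cap\mathbb Z^n=L$, and we must show $|L|\gg N/\log n$.

*Step 1: slicing.* Measure the lattice width of a set within its affine hull, relative to the integer points of that hull. Start with the single piece $L$. Whenever a piece of positive dimension has a convex hull of lattice width at most $n^4$, split it into its nonempty intersections with at most $n^4+1$ parallel hyperplanes.

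Each split lowers the dimension, so we end with at most $n^{5n}$ disjoint pieces. Each piece consists of all integer points of its convex hull. It is either a single point or has lattice width greater than $n^4$.

For each prime in $(\sqrt N,N]$, mark one point of $L$ having it as first coordinate. Call a piece *heavy* if it contains at least $N/(4n^{5n}\log N)$ marked points. For large $N$, the heavy pieces together contain at least $N/(4\log N)$ marked points. If $c$ is small, no heavy piece is a single point. It suffices to show that a heavy piece $L'$ with marked subset $A$ satisfies
$$|A|\ll|L'|\log n/\log N.\tag{13}$$

*Step 2: enlarging a piece.* Put $m=n^6$, $h=n^5$ and $D=n^{12n}$. If $n_0$ is large and $c$ is small, then $D_0\le D\le N^{1/2000}$ and $h\ge(\log D)^4$. Choose $A'\subseteq A$ whose points are congruent modulo $m$, with $|A'|\ge N/(D\log N)$. Fix $a_0\in A'$ and set
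$$T=(A'-a_0)/m,\qquad U=L'+\underbrace{T+\dots+T}_{h\text{ terms}}.$$

Identify the affine hull of $L'$ and its integer points with $\mathbb R^k$ and $\mathbb Z^k$, taking $a_0$ as origin. Let $K=\operatorname{conv}(L')$. Since $h/m=1/n$, we have $U\subseteq(1+1/n)K\cap\mathbb Z^k$.

The body $K/n$ has lattice width greater than $n^3$, so by flatness every translate of it meets $\mathbb Z^k$. It therefore contains a measurable fundamental domain $\Phi$ for $\mathbb Z^k$. Now $U+\Phi\subseteq(1+2/n)K$. Also $(1-1/n)K\subseteq L'-\Phi$, since any point of $(1-1/n)K$ becomes an integer point of $K$ after adding a suitable element of $\Phi$. Comparing volumes,
$$|U|\le\Big(\frac{1+2/n}{1-1/n}\Big)^k|L'|\le30|L'|.$$

*Step 3: sieving the enlarged piece.* Return to the original coordinates. Apply Lemma 5 to the set $Y$ of first coordinates of $T$, which are distinct. Let $\boldsymbol t$ be the sum of $h$ independent uniform choices from the points of $T$ whose first coordinate lies in $Y'$. Since always $A+\boldsymbol t\subseteq U$,
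$$|A|\le\sum_{\boldsymbol u\in U}\Pr\big[u_1-t_1\text{ is a prime greater than }\sqrt N\big]\ll|U|\frac{\log\log D}{\log N}.$$
As $\log\log D\ll\log n$, this proves (13). □

**4.4. Counting points instead of assignments**

*Proof of Theorem 5* Take a formulation of $S$ with $d$ integer variables, and put $E=|S\setminus P_N|$. For large $N$ there is a set $A$ of at least $N/(3\cdot2^d\log N)$ primes in $(N/2,N]$ whose labels agree modulo 2. Let $s=\lceil(\log N)^{C'}\rceil$, where $C'$ is given by Lemma 3 for $\varepsilon/2$.

If $|A|\ge s$, choose $Y\subseteq A$ with $|Y|=s$. All midpoints of $A$ lie in $S$, so for each $y\in Y$ at most $E$ elements $x\in A$ have $(x+y)/2\notin P_N$. Delete all these elements and apply Lemma 3 to the remaining set and $Y$. This gives
$$|A|\le N^{1/2+\varepsilon/2}+sE,$$
which also holds if $|A|<s$. The theorem follows with $C=C'+2$. □

**5. Other omitted proofs**

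*Proof of Lemma 3* We may assume $C\ge2$, $X\ne\emptyset$ and $|Y|=\lceil(\log N)^C\rceil$. Put $R=|Y|\log N$. By Lemma 2,
$$\sum_{R<p\le2R}\frac{\log p}{\nu_p(Y)}\ll\log N.$$
Hence there are $n\gg R/\log R$ primes in $(R,2R]$ with $\nu_p(Y)\gg R/\log N$. Modulo each of them, $X$ avoids the $\nu_p(Y)<p$ classes of $-Y$.

Apply (2) with $Q=\sqrt N$, keeping only the products of $j=\lfloor\log Q/\log(2R)\rfloor$ of these primes. For absolute constants $c_1,c_2>0$, the sum in (2) is at least
$$\binom nj\Big(\frac{c_1}{\log N}\Big)^j\ge\Big(\frac{c_2R}{\log^2N}\Big)^j=N^{1/2-1/(C+1)-o(1)}.$$
Thus $|X|\le N^{1/2+1/(C+1)+o(1)}$, and it suffices to take $C>1/\varepsilon$. □

*Proof of Lemma 4* Let $\delta=p-2|R|\ge1$. For integers $1\le t\le|R|$, (4) gives $\sum_x\min(t,r(x))\ge t(2|R|-t)$. This remains true for $t>|R|$, when the left side is $|R|^2$. Therefore $\sum_x(t-r(x))_+\le t(t+\delta)$.

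It follows that the convex function $H(T)=\sum_x(T-g(x))_+$ satisfies $H(T)\le T(T-1)$ at nonnegative integers. Interpolating between consecutive integers gives $H(T)\le T^2$ for all real $T\ge0$. Hence
$$\sum_x(T-g(x))_+^2=2\int_0^TH(t)\,dt\le\frac{2T^3}3.$$
By Cauchy–Schwarz, $T-\mathbb E\,g(\xi)\le(2\kappa T^3/3)^{1/2}$. Taking $T=2/(3\kappa)$ proves the lemma. □
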